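# The collapse transition for general 2D and 1D Coulomb gases at high temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ particles with logarithmic interaction in the plane, on the line, or in any $\mathbb R^d$, at inverse temperature $\beta=2c/N$. We let $N\to\infty$ while $c$ decreases to the critical value $-d$. For every continuous confining potential and every rate of approach, the gas collapses onto a single Liouville bubble at a minimum of the potential. When the minima are finitely many power-law wells of degree at least $d$, we determine the size of the bubble, the well it selects, and the particles it leaves behind. In the critical window $c+d\asymp1/N$ the size is random and is governed by a Gamma law. For wells of degree larger than $d$ the remaining particles form a negative binomial process. We also find the asymptotics of the partition function in this window, with explicit constants for $d=1,2$. At $c+d\asymp(\log N)/N$ the bubble can jump from one well to another, so the limits $N\to\infty$ and $c\downarrow-d$ need not commute.

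## 1. Introduction and Main Results

In a logarithmic gas at inverse temperature $\beta=2c/N$, energy and entropy contribute at the same order. The limiting density then interpolates between that of independent particles and that of random matrix eigenvalues. This crossover was found on the line by Allez, Bouchaud and Guionnet [2]. Akemann and Byun [1] studied it in the plane for general potentials, where it is described by an equation of Liouville type. For fixed $c>0$ the large deviations and the local Poisson statistics are understood, see e.g. [17, 20].

The parameter $c$ may also be negative, down to $-2$ in the plane and $-1$ on the line. In the plane this is the regime of point vortices at negative temperature. Its mean field limit at fixed $c$ goes back to Caglioti, Lions, Marchioro and Pulvirenti [9] and Kiessling [19], see also [8]. At the endpoint the density was conjectured in [1] to become a Dirac mass, as was known for quadratic potentials in the plane [9].

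The endpoint has been approached in two orders. If $N\to\infty$ is taken first, one is led to the blow-up analysis of mean field equations, see e.g. [11, 12]. If $N$ is fixed, the partition function has a pole, and the limiting Gibbs measure on the sphere was studied by Andreasson and Svensson [4]. Closest to our work, Andreasson, Berman and Svensson [3] consider the Möbius invariant critical gas on the two-sphere under a moment constraint. They show that it can be normalised, announce its free energy to leading order, and conjecture that it equidistributes.

In this article we take both limits together, at an arbitrary relative speed. Mean field theory then fails to describe the position and the size of the collapsing cloud, which can remain random. Our approach has three steps. First, we separate these $d+1$ variables exactly from the shape of the cloud. Second, we show that the shape concentrates, and that in a sparsely occupied region its particles behave as independent ones. This holds with small *relative* error, however small or remote the region is. Third, we evaluate the remaining $(d+1)$-dimensional integral by Laplace's method.

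Let us state the results. For $d\ge1$ we consider the Gibbs measure on $(\mathbb R^d)^N$
$$
d\mathbf P_N=\frac1{Z_N}\,w(\mathbf x)\,e^{-\sum_jQ(x_j)}\,d\mathbf x,\qquad w(\mathbf x)=\prod_{i<j}|x_i-x_j|^{2c/N},\tag{1}
$$
where $d\mathbf x$ is the Lebesgue measure. Throughout we assume
$$
Q\text{ is continuous},\qquad \min Q=0,\qquad Q(x)/\log|x|\to\infty\quad(|x|\to\infty),\tag{2}
$$
and we write
$$
c=-d\Big(1-\frac{\theta}{N-1}\Big),\qquad 0<\theta=\theta_N=o(N).\tag{3}
$$
Every sequence $c_N>-d$ tending to $-d$ is of this form.

The *bubble* with centre $a\in\mathbb R^d$ and size $\lambda>0$ is the probability measure
$$
B_{a,\lambda}(dx)=\frac{b_d\,\lambda^d\,dx}{(\lambda^2+|x-a|^2)^d},\qquad b_d=\frac{\Gamma(d)}{\pi^{d/2}\Gamma(d/2)},\qquad B:=B_{0,1}.
$$
For $d=2$ these measures are the solutions of Liouville's equation, and for $d=1$ they are the Cauchy laws. For a configuration $\mathbf x$, let $(a_N,\lambda_N)$ be the maximum likelihood estimator in this family. It is almost surely well defined for $N\ge3$, see Lemma 1.

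**Theorem 1.** *Assume (2) and (3). Then*
$$
\frac1N\sum_{j=1}^N\delta_{(x_j-a_N)/\lambda_N}\to B\ \text{ weakly},\qquad \lambda_N\to0,\qquad Q(a_N)\to0
$$
*in probability. In each case the probability of a fixed deviation is exponentially small in $N$.*

In particular, if $Q$ has a single minimum, the density converges to the Dirac mass at that point. This confirms the conjecture of [1] for such potentials, including the Freud potentials considered there, at every rate.

For the finer results we assume in addition:

**(W)** $Q$ has finitely many zeros $z_1,\dots,z_m$, and $Q(z_k+y)=(1+o(1))\,v_k(y)$ as $y\to0$. Here $v_k$ is continuous, positive away from $0$, and homogeneous of degree $p_k\ge d$.

For $d=1,2$ this includes all smooth potentials with non-degenerate minima. Put $A_k=\int e^{-v_k}dy$ and
$$
\begin{aligned}
K_k&=b_d\int_{\mathbb R^d}\frac{1-e^{-Q(x)}}{|x-z_k|^{2d}}\,dx, & M_k&=N &&\text{if }p_k>d,\\
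K_k&=\frac{b_d}{d}\int_{|y|=1}v_k, & M_k&=N\log\frac N{1+\theta} &&\text{if }p_k=d .
\end{aligned}\tag{4}
$$
The last integral is with respect to the surface measure, which is the counting measure if $d=1$. Let $J_N$ be the index of the well nearest to $a_N$. We regard
$$
\Xi_N=\sum_j\delta_{x_j}\qquad\text{and}\qquad\mu_k(dx)=\frac{b_d}{K_k}\,\frac{e^{-Q(x)}}{|x-z_k|^{2d}}\,dx
$$
as measures on the open set $\{Q>0\}$, with the vague topology. Thus $\Xi_N$ records the particles that stay outside the collapsing cloud.

**Theorem 2 (Critical window).** *Assume (2), (3), (W) and $\theta_N\to\theta_*\in[0,\infty)$. Fix $k$.*

*(i) Conditionally on $J_N=k$,*
$$
\big(N^{1/p_k}(a_N-z_k),\ K_kM_k\lambda_N^d\big)\to(X,T)\quad\text{in law}.
$$
*Here $X$ and $T$ are independent, $X$ has density $e^{-v_k}/A_k$, and $T$ has density $t^{\theta_*-1}e^{-t}/\Gamma(\theta_*)$. If $\theta_*=0$, then $T=0$.*

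*(ii) Jointly with (i), $\Xi_N$ converges in law. If $p_k>d$, the limit given $(X,T)$ is the Poisson process of intensity $T\mu_k$. If $p_k=d$, the limit is empty.*

*(iii) Let $\bar g=\frac12\int\log(1+|x|^2)\,dB$. There are numbers $\mathcal R_N$, independent of $Q$ and $\theta$, such that*
$$
Z_N\,\mathbf P_N(J_N=k)\sim\mathcal R_N\,\frac{\Gamma(\theta_N)}{d}\,\frac{A_k}{N^{d/p_k}}\Big(\frac{e^{d\bar g}}{K_kM_k}\Big)^{\theta_N}.\tag{5}
$$
*In the plane $e^{d\bar g}=e$, on the line $e^{d\bar g}=2$, and*
$$
\mathcal R_N=\frac{2\pi^{N-1}}{(N-2)!}\Big(\frac{\Gamma(1/N)}{\Gamma(1-1/N)}\Big)^N\quad(d=2),\qquad
\mathcal R_N=\frac{(N-1)(2\pi)^{N-1}}{\Gamma(1-1/N)^N}\quad(d=1).\tag{6}
$$

Summing (5) over $k$ gives both $Z_N$ and the law of $J_N$. Only wells of maximal degree survive, with probabilities proportional to $A_kK_k^{-\theta_*}$.

A Poisson process whose intensity is multiplied by a Gamma variable is called negative binomial. For a single well with $p_1>d$, we shall also see that the correlation functions converge vaguely on $\{Q>0\}^n$:
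$$
R_{N,n}(x_1,\dots,x_n)\,dx_1\cdots dx_n\to\theta_*(\theta_*+1)\cdots(\theta_*+n-1)\,\mu_1^{\otimes n}.\tag{7}
$$
For $\theta_*>0$ the limiting 2-point function thus exceeds the product of the 1-point functions by the factor $1+1/\theta_*$, at all distances.

The next theorem connects the window with the mean field regime.

**Theorem 3 (Beyond the window).** *Assume (2), (3), (W) and $\theta_N\to\infty$. Fix $k$, and put $\sigma_N=\theta_NN/M_k$.*

*(i) Conditionally on $J_N=k$, we have $K_kM_k\lambda_N^d/\theta_N\to1$ in probability.*

*(ii) Under the same conditioning, if $\sigma_N\to\sigma<\infty$, then $\Xi_N$ converges in law to the Poisson process of intensity $\sigma\mu_k$. If $\sigma_N\to\infty$, then $\Xi_N/\sigma_N\to\mu_k$ in probability.*

*(iii) For all $k,l$,*
$$
\log\frac{\mathbf P_N(J_N=k)}{\mathbf P_N(J_N=l)}=\Big(\frac d{p_l}-\frac d{p_k}\Big)\log N-\theta_N\log\frac{K_kM_k}{K_lM_l}+o(\theta_N).
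$$

The two forms of $K_k$ in (4) are the counterparts of the non-local and the local coefficient in the blow-up expansions of [11, 12].

$\rhd$ **Gaussian potentials.** For $d=2$ and $Q(z)=|z|^2/2$ we have $p=d$ and $K=1/2$. In the window, $\frac12\lambda_N^2N\log N$ is asymptotically Gamma distributed. Stirling's formula gives, with Euler's constant $\gamma_E$,
$$
\frac{Z_N}{\pi^N}\sim\sqrt{\frac{2N}{\pi}}\;e^{N-2\gamma_E}\;\Gamma(\theta_N)\Big(\frac{2e}{N\log N}\Big)^{\theta_N}.
$$
The first particles detach from the cloud when $\theta_N\asymp\log N$.

For $d=1$ and $Q(x)=x^2/2$ we find $\mu(dx)=e^{-x^2/2}dx/(\sqrt{2\pi}\,x^2)$. This agrees with the explicit density of [2] to first order in $1+c$.

$\rhd$ **Freud potentials.** For $d=2$ and $Q(z)=|z|^{2\alpha}/2$ with $\alpha>1$, we have $K=2^{-1/\alpha}\Gamma(1-1/\alpha)$. There is no logarithmic correction, and the negative binomial process appears. The Gaussian and the quartic potential, whose densities look alike near $c=-2$ in the plots of [1], therefore collapse in different ways.

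$\rhd$ **Two wells.** Let $p_1>p_2>d$ and $K_1>K_2$. The second condition can be arranged by multiplying $Q$ by a large factor near $z_1$. Let $\theta_N/\log N\to s\in[0,\infty]$. By Theorems 2 and 3 the gas collapses at $z_1$ if $s<s_*$ and at $z_2$ if $s>s_*$, where
$$
s_*=\frac{d/p_2-d/p_1}{\log(K_1/K_2)}.
$$
A diagonal argument shows that taking $c\downarrow-d$ first leads to $\delta_{z_1}$, whereas taking $N\to\infty$ first leads to $\delta_{z_2}$.

In Section 2 we separate position and size from the shape and prove a large deviation estimate for the shape. Section 3 contains the factorisation estimate. The saddle point analysis is carried out in Section 4, where we also treat a potential with a flat bottom. The constants in (5) and (6) are computed in Section 5.

## 2. The Critical Gas on the Sphere

From now on, inequalities involving $N$ are asserted for large $N$, and $C,\epsilon$ denote positive constants independent of $N$. We put
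$$
\gamma=-c,\qquad \kappa=d-\gamma\,\frac{N-1}{N}=\frac{d(1+\theta)}N .
$$
Thus $\gamma\le d$, $\gamma\to d$ and $\kappa\to0$. The potential plays no role in Sections 2 and 3, and there we also allow $\theta=0$.

### 2.1 Separating position and size

We identify $\mathbb R^d\cup\{\infty\}$ with the unit sphere $\mathbb S^d$ by stereographic projection, so that $B$ is the uniform measure. Let $\langle x\rangle=(1+|x|^2)^{1/2}$ and
$$
g(x,y)=\log\frac{\langle x\rangle\langle y\rangle}{|x-y|},\qquad g(x,\infty)=\log\langle x\rangle .
$$
Since $e^{-g}$ is half the chordal distance, $g\ge0$. The law of $g(x,\cdot)$ under $B$ does not depend on $x$. Its mean is $\bar g$, and $e^{tg(x,\cdot)}$ is integrable for $t<d$.

Let $\mathcal P$ be the compact space of probability measures on $\mathbb S^d$, with the weak topology. We write $L_n$ for the empirical measure of $n$ points. For $n\in\{N-1,N\}$ put
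$$
V_n=\exp\Big(\frac\gamma N\sum_{i\ne j}g(\xi_i,\xi_j)\Big),\qquad W_n=V_n\prod_{j}\langle\xi_j\rangle^{2\kappa},
$$
as functions of $n$ points. Then $w(\boldsymbol\xi)\,d\boldsymbol\xi=b_d^{-N}W_N\,dB^{\otimes N}$.

We give the half-space $\{(a,\lambda):\lambda>0\}$ the hyperbolic metric $(|da|^2+d\lambda^2)/\lambda^2$. For $\nu\in\mathcal P$ let
$$
F_\nu=\int h_x\,\nu(dx),\qquad h_x(a,\lambda)=\log\frac{\lambda^2+|x-a|^2}{\lambda\,(1+|x|^2)},\qquad h_\infty=-\log\lambda .
$$
The minimiser $\zeta(\nu)$ of $F_\nu$ is the conformal barycentre of Douady and Earle [15]. For an empirical measure it is the maximum likelihood estimator. Let $D(\nu)$ be the hyperbolic distance from $\zeta(\nu)$ to $(0,1)$.

**Lemma 1.** *(i) If all atoms of $\nu$ have mass less than $1/2$, then $\zeta(\nu)$ exists and is unique. The map $\zeta$ is continuous at every bubble, and $\zeta(B_{a,\lambda})=(a,\lambda)$.*

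*(ii) In some neighbourhood of $B$ we have $|D(\nu)-D(\nu')|\le C\|\nu-\nu'\|_{TV}$.*

*(iii) A weak limit of measures with $D\le1$ has no atom of mass larger than $1/2$.*

*Proof.* The $h_x$ are the Busemann functions. Their gradients are unit vectors, their Hessians are $\mathrm{Id}-dh_x\otimes dh_x$, and both depend continuously on $x$. Hence the Hessian of $F_\nu$ is positive definite unless $\nu$ is carried by two points. Along a geodesic ray ending at $y$, the slope of $F_\nu$ tends to $1-2\nu(\{y\})$. This gives existence and uniqueness, and the value at a bubble follows by symmetry.

For $\nu$ near a bubble, $F_\nu$ is uniformly convex on the unit ball around the barycentre of that bubble. On this ball its gradient depends continuously on $\nu$, and is Lipschitz in $\nu$ for the total variation norm. This proves continuity and (ii).

In (iii), the gradient of $F_\nu$ for the limiting measure vanishes at some point. An average of unit vectors cannot vanish if one of them has weight larger than $1/2$. $\Box$

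Define
$$
\chi(\boldsymbol\xi)=e^{-ND(L_N)^2}\,\mathbf 1_{\{D(L_N)\le1\}},
$$
with $\chi=0$ if $L_N$ has an atom of mass at least $1/2$. Let $S_N$ be the probability measure proportional to $\chi W_N\,dB^{\otimes N}$. It is well defined by Proposition 1 below.

We now use the Faddeev–Popov method. The maps $x\mapsto a+\lambda x$ extend to hyperbolic isometries that commute with $\zeta$. For the configuration $(\mathbf x-a)/\lambda$, the quantity $D$ is therefore the distance between $(a,\lambda)$ and $(a_N,\lambda_N)$. Consequently
$$
\Delta_N=\iint\chi\Big(\frac{\mathbf x-a}\lambda\Big)\frac{da\,d\lambda}{\lambda^{d+1}}
$$
is the same for all $\mathbf x$ with distinct points. We insert this identity in an integral and substitute $\mathbf x=a+\lambda\boldsymbol\xi$, which multiplies $w\,d\mathbf x$ by $\lambda^{d+d\theta}$. For every $F\ge0$ we obtain
$$
\int F\,w\,d\mathbf x=\mathcal R_N(\theta)\iint\Big(\int F(a+\lambda\boldsymbol\xi)\,dS_N\Big)\lambda^{d\theta-1}da\,d\lambda,\qquad \mathcal R_N(\theta)=\frac1{\Delta_N}\int\chi\,w\,d\boldsymbol\xi .\tag{8}
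$$

### 2.2 Large deviations of the shape

Write $\mathcal G(\nu)=\iint g\,d\nu\,d\nu$, and let $H(\nu)$ be the relative entropy of $\nu$ with respect to $B$. We use the sharp logarithmic Hardy–Littlewood–Sobolev inequality [7, 10]: if $H(\nu)<\infty$, then
$$
d\,\mathcal G(\nu)-H(\nu)\le d\bar g,\quad\text{with equality exactly when $\nu$ is a bubble.}\tag{9}
$$

Norms $\|\cdot\|_q$ refer to $B^{\otimes n}$. We call a sequence of functions $G_N\ge0$ *tame* if $\|G_N\|_q\le e^{o(N)}$ for every $q<\infty$. Products of tame sequences are tame, and $W_n/V_n$ is tame because $\kappa\to0$. We call a sequence of events *rare* if its $B^{\otimes n}$-probability is at most $e^{-\epsilon N}$ for some $\epsilon>0$.

A cluster containing only a fraction of the particles is subcritical. This idea underlies Aubin's inequality [6], and it appears for particle systems in [3, 13]. We need the following local form.

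**Lemma 2.** *Let $1<q<\infty$, and let all atoms of $\nu\in\mathcal P$ have mass less than $1/q$. Let $G_N$ be tame and $\eta>0$. Then there are a neighbourhood $\mathcal N$ of $\nu$ and a finite constant $C\le d\,\mathcal G(\nu)+\eta$ such that*
$$
\|G_NW_n\mathbf 1_{\{L_n\in\mathcal N\}}\|_q\le e^{CN}.
$$

*Proof.* By Hölder's inequality with a slightly larger $q$, we may replace $G_NW_n$ by $V_n$. For $0<r<1$ put $g_r=(g+\log r)_+$. Then $g-g_r$ is continuous, $0\le g-g_r\le g$, and
$$
V_n\le\exp\Big(dN\iint(g-g_r)\,dL_n\,dL_n\Big)\exp\Big(\frac dN\sum_{i\neq j}g_r(\xi_i,\xi_j)\Big).\tag{10}
$$

Choose $\alpha$ larger than the largest atom of $\nu$, and $\pi_0<1$, such that $t:=qd\alpha/\pi_0<d$. By compactness there are $r_0>0$ and a neighbourhood $\mathcal N$ of $\nu$ whose elements give mass at most $\alpha$ to every set of diameter at most $r_0$. Partition the sphere into $\ell$ cells of diameter at most $r_0$, with boundaries of measure zero.

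Rotate this partition uniformly at random. If $r$ is small, any two points with $g_r>0$ lie in the same cell with probability at least $\pi_0$. Hence for each configuration there is a rotation for which the pairs in a common cell carry at least the fraction $\pi_0$ of $\sum_{i\ne j}g_r$.

If $L_n\in\mathcal N$, each cell contains at most $\alpha N$ points. Within one cell we therefore have
$$
\frac{qd}{\pi_0N}\sum_{i\ne j}g_r(\xi_i,\xi_j)\le t\,\max_i\sum_{j\ne i}g_r(\xi_i,\xi_j).
$$
Selecting a maximising index in each occupied cell gives
$$
\exp\Big(\frac{qd}N\sum_{i\ne j}g_r(\xi_i,\xi_j)\Big)\le\sum_{1\le|I|\le\ell}\ \prod_{j\notin I}\ \max_{i\in I}e^{tg_r(\xi_i,\xi_j)} .
$$
We integrate first over the variables outside $I$. The integral of the right-hand side is then at most
$$
n^\ell\Big(1+\ell\int\big(e^{tg_r(0,y)}-1\big)B(dy)\Big)^n .
$$
Since $t<d$, this is at most $e^{\eta N/4}$ for small $r$. Fix such an $r$, and shrink $\mathcal N$ so that the double integral in (10) is close to its value at $\nu$. That value is finite and at most $\mathcal G(\nu)$. $\Box$

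In the following, $\chi_N=\chi$. For $n=N-1$ we put $\chi_{n}=\chi(x,\cdot)$, where $x\in\mathbb R^d$ may depend arbitrarily on $N$.

**Proposition 1.** *(i) For every $\eta>0$ there is a neighbourhood $\mathcal N$ of $B$ such that $\chi_nW_n\ge e^{N(d\bar g-\eta)}$ whenever $L_n\in\mathcal N$.*

*(ii) $\|\chi_nW_n\|_{3/2}\le e^{CN}$.*

*(iii) If $G_N$ is tame and $\mathcal A_N$ is rare, then for some $\epsilon>0$*
$$
\int_{\mathcal A_N}G_N\,\chi_nW_n\,dB^{\otimes n}\le e^{N(d\bar g-\epsilon)}.
$$
*In particular, for $n=N$ the integral $\int_{\mathcal A_N}G_N\,dS_N$ is exponentially small.*

*Proof.* Adding one point changes the empirical measure by $O(1/N)$ in total variation, so Lemma 1 applies for both values of $n$.

For (i), we use the continuity of $D$ at $B$ and
$$
\log W_n\ge\frac{\gamma n^2}N\iint(g-g_r)\,dL_n\,dL_n-\gamma\log\frac1r,
$$
first choosing $r$ small and then $\mathcal N$.

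Since $\mathcal P$ is compact, it suffices to prove (ii) and (iii) with $L_n$ restricted to a suitable neighbourhood $\mathcal N$ of an arbitrary $\nu$. If $\nu$ has an atom of mass larger than $1/2$, then $\chi_n=0$ there by Lemma 1 (iii). Otherwise Lemma 2 applies with $q=3/2$, which proves (ii).

For (iii), let $H'<H(\nu)$. By Sanov's theorem and the lower semicontinuity of $H$, we have $B^{\otimes n}(L_n\in\mathcal N)\le e^{-H'N}$ for small $\mathcal N$. With $C$ from Lemma 2, Hölder's inequality gives
$$
\int_{\{L_n\in\mathcal N\}}G_NW_n\,dB^{\otimes n}\le\exp\big(N\,[\,C-(1-1/q)H'\,]\big).\tag{11}
$$
If $H(\nu)=\infty$, we take $q=3/2$ and $H'$ large.

If $H(\nu)<\infty$, then $\nu$ has no atoms and every $q$ is allowed. The bracket in (11) can then be made smaller than any number exceeding $d\,\mathcal G(\nu)-H(\nu)$. By (9), this settles the case where $\nu$ is not a bubble. If $\nu\ne B$ is a bubble, we use in addition that $\chi_n\le e^{-ND(\nu)^2/2}$ near $\nu$.

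Finally let $\nu=B$. Lemma 2 with $q=2$ bounds the integral over $\mathcal A_N\cap\{L_n\in\mathcal N\}$ by $e^{N(d\bar g+\eta)}B^{\otimes n}(\mathcal A_N)^{1/2}$. This suffices for small $\eta$.

The last assertion follows because $\int\chi W_N\,dB^{\otimes N}\ge e^{N(d\bar g-o(1))}$, by (i) and the law of large numbers. $\Box$

## 3. Factorisation near the Critical Point

The potential will be felt only by the few particles far out in the tails of the bubble. Large deviation estimates at speed $N$ do not see these particles directly. We recover them by removing one particle, as is done for fixed $c>0$ in [20].

Let $B^\kappa$ be the probability measure proportional to $\langle x\rangle^{2\kappa}B(dx)$. Note that $B^\kappa\to B$ in total variation and $B^\kappa\ge(1-o(1))B$. For measurable $\phi:\mathbb R^d\to[0,1]$ put
$$
\Psi[\phi]=\int\prod_{j=1}^N\big(1-\phi(\xi_j)\big)\,dS_N .
$$

**Proposition 2.** *For every $\eta>0$ there are $\delta>0$ and $N_0$ with the following property. If $N\ge N_0$, $0\le\phi\le\phi'\le1$ and $\int\phi'\,dB\le\delta$, then*
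$$
(1-\eta)\,N\int(\phi'-\phi)\,dB^\kappa\le\log\frac{\Psi[\phi]}{\Psi[\phi']}\le(1+\eta)\,N\int(\phi'-\phi)\,dB^\kappa .
$$

*Proof.* Write $\boldsymbol\xi'=(\xi_2,\dots,\xi_N)$ and $u(x)=\frac1N\sum_{j\ge2}g(x,\xi_j)$. Then
$$
W_N(x,\boldsymbol\xi')=\langle x\rangle^{2\kappa}e^{2\gamma u(x)}W_{N-1}(\boldsymbol\xi').
$$
Define
$$
Y_\phi(x)=\int\chi(x,\boldsymbol\xi')\,e^{2\gamma u(x)}\,W_{N-1}(\boldsymbol\xi')\prod_{j\ge2}\big(1-\phi(\xi_j)\big)\,dB^{\otimes(N-1)} .
$$
For $\phi_s=\phi+s(\phi'-\phi)$ with $0\le s\le 1$, the symmetry of $S_N$ gives
$$
-\frac{d}{ds}\log\Psi[\phi_s]=N\,\frac{\int(\phi'-\phi)\,Y_{\phi_s}\,dB^\kappa}{\int(1-\phi_s)\,Y_{\phi_s}\,dB^\kappa}.
$$
It therefore suffices to show that $Y_\phi(x)/Y_\phi(y)\to1$ along arbitrary sequences $x=x_N$, $y=y_N$ and $\phi=\phi_N$ with $\int\phi_N\,dB\to0$.

We first bound $Y_\phi$ from below. The measure $(1-\phi)B$ has mass $1-o(1)$, and after normalisation it converges to $B$ in total variation. The empirical measure of independent samples from it thus converges to $B$ in probability. Since $u\ge0$, Proposition 1 (i) yields
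$$
Y_\phi(y)\ge e^{N(d\bar g-o(1))}.\tag{12}
$$

Next fix a small $\eta'>0$. Consider the event that the following two conditions hold:

- $|u(x)-\bar g|\le\eta'$ and $|u(y)-\bar g|\le\eta'$;
- the empirical measures of $(x,\boldsymbol\xi')$ and $(y,\boldsymbol\xi')$ lie in the neighbourhood of Lemma 1 (ii) and satisfy $D\le\eta'$.

Its complement is rare by the theorems of Cramér and Sanov. Here we use that the law of $u(x)$ does not depend on $x$.

On this event the two values of $D$ differ by at most $C/N$, so the two values of $ND^2$ differ by at most $2C\eta'$. The integrands of $Y_\phi(x)$ and $Y_\phi(y)$ therefore agree up to a factor $e^{C'\eta'}$, with $C'$ independent of $\eta'$. On the complement we apply Proposition 1 (iii) with the tame factor $e^{2\gamma u(x)}$. This gives
$$
Y_\phi(x)\le e^{C'\eta'}\,Y_\phi(y)+e^{N(d\bar g-\epsilon)}.
$$
By (12) the last term is $o(Y_\phi(y))$. We conclude by letting $\eta'\to0$ and exchanging $x$ and $y$. $\Box$

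## 4. The Saddle Point Method for Position and Size

Let $\phi_{a,\lambda}(\xi)=1-e^{-Q(a+\lambda\xi)}$, and put
$$
\Psi(a,\lambda)=\Psi[\phi_{a,\lambda}],\qquad \mathcal E(a,\lambda)=\int\phi_{a,\lambda}\,dB,\qquad \mathcal E^\kappa(a,\lambda)=\int\phi_{a,\lambda}\,dB^\kappa .
$$
Note that $1-\mathcal E$ is the harmonic extension of $e^{-Q}$ to hyperbolic space. By (8) we can realise $\mathbf P_N$ as the law of $\mathbf x=a+\lambda\boldsymbol\xi$, where $(a,\lambda,\boldsymbol\xi)$ has the distribution
$$
\frac{\mathcal R_N(\theta)}{Z_N}\,e^{-\sum_jQ(a+\lambda\xi_j)}\,\lambda^{d\theta-1}\,da\,d\lambda\,dS_N(\boldsymbol\xi).\tag{13}
$$
In particular,
$$
Z_N\,\mathbf P_N\big((a,\lambda)\in U\big)=\mathcal R_N(\theta)\,I(U),\qquad I(U):=\iint_U\Psi(a,\lambda)\,\lambda^{d\theta-1}da\,d\lambda .\tag{14}
$$

### 4.1 Proof of Theorem 1

Fix $0<\delta<1$. Let $\mathcal U_\delta=\{\lambda<\delta,\ Q(a)<\delta\}$ and $R=|a|+\lambda$.

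We have $1-\mathcal E\le CR^{-d}$. If $\lambda\ge|a|$, this follows from the integrability of $e^{-Q}$. Otherwise we split $\int e^{-Q}dB_{a,\lambda}$ at $|x|=|a|/2$ and use (2). By Hölder's inequality and Proposition 1 (i), (ii), there is $R_0\geq2$ such that
$$
\Psi\le e^{CN}(1-\mathcal E)^{N/3}\le R^{-dN/4}\qquad\text{for }R\ge R_0 .
$$

The function $\mathcal E$ is positive for $\lambda>0$. It extends continuously to $\lambda=0$, with value $1-e^{-Q(a)}$. Hence it is bounded below on $\{R\le R_0\}\setminus\mathcal U_\delta$. We apply Proposition 2 to the pair $0\le\epsilon_0\phi_{a,\lambda}$, with a small fixed $\epsilon_0$. Since $\Psi[\cdot]$ is decreasing, this gives
$$
\Psi(a,\lambda)\le e^{-\epsilon N\mathcal E(a,\lambda)}\qquad\text{for all }(a,\lambda).\tag{15}
$$
The set $\{R\le r\}$ has measure at most $Cr^{d+d\theta}/\theta$ for $\lambda^{d\theta-1}da\,d\lambda$. Summing over dyadic ranges of $R$ and using $\theta=o(N)$, we obtain
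$$
I(\mathcal U_\delta^c)\le e^{-\epsilon N}/\theta,\qquad I(\mathcal U_\delta)\le\iint_{\mathcal U_\delta}\lambda^{d\theta-1}da\,d\lambda\le C/\theta .\tag{16}
$$

Now let $z$ be a zero of $Q$ and $U_\delta(z)=\{|a-z|<\delta,\ \lambda<\delta\}$. Given $\eta>0$, Proposition 2 shows that $\Psi\ge e^{-\eta N}$ on $U_{\delta'}(z)$ for small $\delta'$. Therefore, for every fixed $\delta$,
$$
I(U_\delta(z))\ge e^{-o(N)}/\theta .\tag{17}
$$

The factors $1/\theta$ in (16) and (17) cancel, however small $\theta$ is. Thus $(a,\lambda)\in\mathcal U_\delta$ except with exponentially small probability. Moreover, by (13), for any event $\mathcal A$,
$$
\mathbf P_N(\boldsymbol\xi\in\mathcal A)\le e^{-\epsilon N}+e^{o(N)}S_N(\mathcal A).
$$
By Sanov's theorem and Proposition 1 (iii), the empirical measure of $\boldsymbol\xi$ converges to $B$, with exponentially small probability of a fixed deviation. Its barycentre is $((a_N-a)/\lambda,\ \lambda_N/\lambda)$. By Lemma 1,
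$$
(a_N-a)/\lambda\to0,\qquad\lambda_N/\lambda\to1\tag{18}
$$
in the same sense. All assertions of Theorem 1 follow. $\Box$

### 4.2 Expansion near a well

Assume (W). We fix a well, drop its index, and translate it to $z=0$. Put $\omega(\lambda)=\lambda^d$ if $p>d$, and $\omega(\lambda)=\lambda^d\log\lambda^{-d}$ if $p=d$.

**Lemma 3.** *For every $\eta>0$ there is $\delta>0$ such that, on $U_\delta(0)$ and for large $N$,*
$$
(1-\eta)\big(v(a)+K\omega(\lambda)\big)\le\mathcal E^\kappa(a,\lambda)\le(1+\eta)\big(v(a)+K\lambda^{-2\kappa}\omega(\lambda)\big).
$$

*Proof.* Let $\varphi=1-e^{-Q}$. Given $\eta'>0$, there are $\epsilon$ and $C$ such that for all small $a$ and all $y$,
$$
|\varphi(a+y)-v(a)-\varphi(y)|\le\eta'|a|^p+\eta'\min(1,|y|^p)+C|a|^p\,\mathbf 1_{\{|y|>\epsilon|a|\}}.\tag{19}
$$
For $|y|\le\epsilon|a|$ this follows from (W). For $|y|\ge|a|/\epsilon$ we bound $|\varphi(a+y)-\varphi(y)|$ by the second term, using (W) when $y$ is small and the uniform continuity of $\varphi$ otherwise. In the remaining range all three terms on the left are $O(|a|^p)$.

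As $\lambda,\kappa\to0$,
$$
\int\varphi(y)\langle y\rangle^{2\kappa}\,dB_{0,\lambda}\sim K\omega(\lambda),\qquad\int\min(1,|y|^p)\langle y\rangle^{2\kappa}\,dB_{0,\lambda}=O(\omega(\lambda)).
$$
For $p>d$ this is dominated convergence. For $p=d$ the range $\lambda\ll|y|\ll1$ dominates, and it contributes $b_d\lambda^d\log(1/\lambda)\int_{|y|=1}v$. The last term of (19), integrated against $\langle y\rangle^{2\kappa}dB_{0,\lambda}$, is $O(|a|^{p-d}\lambda^d)$. In both cases this is $o(\omega(\lambda))$ as $(a,\lambda)\to0$.

Integrating (19) against $B_{0,\lambda}$ gives $\mathcal E\sim v(a)+K\omega(\lambda)$. The lower bound follows from $\mathcal E^\kappa\ge(1-o(1))\mathcal E$. For the upper bound we integrate (19) against the image of $B^\kappa$ under $\xi\mapsto\lambda\xi$. For $\lambda\le1$ this probability measure is bounded by $\lambda^{-2\kappa}\langle y\rangle^{2\kappa}B_{0,\lambda}(dy)$. $\Box$

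### 4.3 Proof of Theorems 2 and 3

Let $U=U_\delta(0)$ with $\delta$ small, and in particular $\delta^d<e^{-2}$. By (16)–(18), the events $\{J_N=k\}$ and $\{(a,\lambda)\in U\}$ differ by an event of exponentially small probability, while each has probability at least $e^{-o(N)}$. We may therefore condition on the second event, with $\delta$ as small as we wish. Under this conditioning (18) remains valid.

We introduce the variables
$$
y=N^{1/p}a,\qquad t=KM\lambda^d,\qquad\psi(t)=NK\omega(\lambda).
$$
Then
$$
I(U)=\frac{(KM)^{-\theta}}{d\,N^{d/p}}\iint_U\Psi\;t^{\theta-1}dy\,dt .\tag{20}
$$
By Proposition 2 and Lemma 3, for any $\eta>0$ and small $\delta$ we have on $U$
$$
(1-\eta)\big(v(y)+\psi(t)\big)\le-\log\Psi\le(1+\eta)\big(v(y)+\lambda^{-2\kappa}\psi(t)\big).\tag{21}
$$

Let $n_*=N/(1+\theta)$, so that $n_*\to\infty$ and $\kappa=d/n_*$. If $t/(1+\theta)$ is fixed, then $\log\lambda^{-d}\sim\log n_*$. Hence $\psi(t)/t\to1$ and $\lambda^{-2\kappa}\to1$. The functions $\psi$, $\lambda^{-2\kappa}\psi$ and $\lambda^{-2\kappa}t$ are increasing in $t$ on $U$. It follows that, for each fixed $R$,
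$$
\psi(t),\ \ \lambda^{-2\kappa}\psi(t),\ \ \lambda^{-2\kappa}t\ =\ t+o(1+\theta)\qquad\text{uniformly for }0<t\le R(1+\theta).\tag{22}
$$
Since $\psi(t)/\sqrt t$ is also increasing on $U$,
$$
\psi(t)\ge\tfrac12\sqrt{(1+\theta)\,t}\qquad\text{for }t\ge1+\theta.\tag{23}
$$

*The window.* Let $\theta_N\to\theta_*<\infty$. By (21) and (22), $\Psi\to e^{-v(y)-t}$ uniformly on bounded sets. By (21) and (23), $\Psi\le Ce^{-v(y)/2-\sqrt t/4}$ on $U$. Hence
$$
\iint_U\Psi\;t^{\theta-1}dy\,dt\sim A\,\Gamma(\theta_N),\tag{24}
$$
and $(y,t)$ converges in law to $(X,T)$. This includes $\theta_*=0$, where the Gamma laws converge to $\delta_0$. Since $p\ge d$, the variable $N^{1/p}\lambda$ is tight, so (18) gives Theorem 2 (i).

*Beyond the window.* Let $\theta_N\to\infty$ and put $t=\theta s$. We integrate the upper bound for $\Psi$ from (21) over $y$. Up to the factor $\theta^\theta e^{o(\theta)}$, the resulting integrand is at most
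$$
s^{\theta-1}e^{-(1-\eta)\theta s}\quad\text{for }s\le R,\qquad\quad s^{\theta-1}e^{-\theta\sqrt s/4}\quad\text{for }s>R,
$$
where $R$ is large and fixed. For a lower bound we restrict to $|y|\le1$ and $|s-1|\le\eta$. The function $\log s-s$ has its unique maximum at $s=1$, and $\eta$ is arbitrary. Therefore
$$
\iint_U\Psi\;t^{\theta-1}dy\,dt=(\theta/e)^\theta e^{o(\theta)},
$$
and $t/\theta\to1$ in probability. Together with (14), (18) and (20), this proves Theorem 3 (i) and (iii).

*The remaining particles.* Let $f\ge0$ be supported in a fixed compact subset of $\{Q>0\}$. We apply Proposition 2 with $\phi=\phi_{a,\lambda}$ and $\phi'(\xi)=1-e^{-(Q+f)(a+\lambda\xi)}$. The image of $B^\kappa$ under $\xi\mapsto a+\lambda\xi$ has density
$$
(1+o(1))\,b_d\,\lambda^{d-2\kappa}\,(\lambda^2+|x-a|^2)^{\kappa-d}.
$$
Hence, as $N\to\infty$ and $(a,\lambda)\to0$, uniformly in $f$,
$$
-\log\mathbf E_N\big[e^{-\Xi_N(f)}\,\big|\,a,\lambda\big]=(1+o(1))\,\frac NM\,\lambda^{-2\kappa}\,t\int(1-e^{-f})\,d\mu .\tag{25}
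$$

In the window, (22) shows that the coefficient of the integral converges to $T$ if $p>d$, and to $0$ if $p=d$. Convergence of Laplace functionals gives Theorem 2 (ii).

Beyond the window the coefficient is $(1+o(1))\sigma_N$ in probability. If $\sigma_N\to\sigma<\infty$, we obtain the Poisson limit. If $\sigma_N\to\infty$, we apply (25) to $f/\sigma_N$ and find $\mathbf E_N[e^{-\Xi_N(f)/\sigma_N}\mid J_N=k]\to e^{-\mu(f)}$. This proves Theorem 3 (ii).

Only Theorem 2 (iii) remains, and it is completed in Section 5. $\Box$

**Example.** The method is not restricted to (W). Let $Q$ satisfy (2), and let its zero set be the closure of a non-empty open set $\Omega$ whose boundary has measure zero. Let $\theta_N\to\theta_*\in(0,\infty)$ and $t=N\lambda^d$. For $a\in\Omega$, Proposition 2 gives $\Psi\to e^{-tK(a)}$, where
$$
K(a)=b_d\int\frac{1-e^{-Q(x)}}{|x-a|^{2d}}\,dx .
$$
By (15), $\Psi\to0$ for $a\notin\overline\Omega$. Since $\mathcal E\ge\epsilon\lambda^d$ on $\mathcal U_\delta$, the same bound shows that $\Psi$ decays exponentially in $t$ there. By dominated convergence and (18), the law of $a_N$ converges to the density proportional to $K(a)^{-\theta_*}$ on $\Omega$. Each sample collapses to a point, but the averaged density $R_{N,1}/N$ has an absolutely continuous limit.

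## 5. The Partition Function in 2D and 1D

Define $\mathcal R_N=\mathcal R_N(0)$. In view of (14), (20) and (24), Theorem 2 (iii) is a consequence of the next lemma and of the elementary values $\bar g=1/2$ for $d=2$ and $\bar g=\log2$ for $d=1$.

**Lemma 4.** *If $\theta_N$ is bounded, then $\mathcal R_N(\theta_N)\sim e^{d\bar g\theta_N}\mathcal R_N$. For $d=1,2$ the numbers $\mathcal R_N$ are given by (6).*

*Proof.* Let $S_N^0$ be the measure $S_N$ at $\theta=0$. By (8),
$$
\frac{\mathcal R_N(\theta)}{\mathcal R_N}=\int e^{d\theta\Lambda_N}\,dS_N^0,\qquad\Lambda_N=\frac1{N(N-1)}\sum_{i\ne j}\log|\xi_i-\xi_j| .
$$
The kernel $\log|x-y|=g(x,\infty)+g(y,\infty)-g(x,y)$ has mean $\bar g$ under $B\otimes B$, and it has exponential moments of small order.

Following Hoeffding [18], we write $\Lambda_N$ as an average, over permutations, of means of $\lfloor N/2\rfloor$ independent copies of this kernel. By Jensen's inequality its exponential moments are at most those of one such mean. Hence $e^{d\theta\Lambda_N}$ is tame, and $\{|\Lambda_N-\bar g|>\eta\}$ is rare for every $\eta>0$. Proposition 1 (iii) gives the first claim.

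For the second claim we put $\theta=0$ and
$$
n=N-2,\qquad\tau=-1/N,\qquad\alpha=1-2/N .
$$
We shall use the identities
$$
\alpha+j\tau=1-\frac{j+2}N,\qquad2\alpha+(n+j-1)\tau=1-\frac{j+1}N .
$$

*The plane.* Apply (8) to $F=f_1(x_1)f_2(|x_2-x_1|)$. The right-hand side equals $\mathcal R_N\int f_1\,\int f_2(r)\,dr/r$. On the left we substitute $x_{j+2}=x_1+(x_2-x_1)y_j$ with $y_j\in\mathbb C$. This yields
$$
\mathcal R_N=2\pi\int_{\mathbb C^n}\prod_j|y_j(1-y_j)|^{2(\alpha-1)}\prod_{i<j}|y_i-y_j|^{4\tau}\,d\mathbf y .
$$
Put $l(x)=\Gamma(x)/\Gamma(1-x)$. By the formula of Dotsenko–Fateev [14] and Aomoto [5], see also [16], the last integral equals
$$
n!\,\pi^n\prod_{j=0}^{n-1}\frac{l(\alpha+j\tau)^2\;l((j+1)\tau)}{l(2\alpha+(n+j-1)\tau)\;l(\tau)} .
$$
For $\tau<0$ this formula is valid when
$$
\tau>-1/n,\qquad\alpha+(n-1)\tau>0,\qquad2\alpha+(n-1)\tau<1,\tag{26}
$$
and these conditions hold here. Now $l(1-x)=1/l(x)$, $l(x)l(-x)=-x^{-2}$ and $\prod_{j=1}^{N-1}l(j/N)=1$. The product therefore reduces to $l(1/N)^N/(n!)^2$, which gives (6) for $d=2$.

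*The line.* We take $F=f_1(\min_jx_j)\,f_2(\max_jx_j-\min_jx_j)$ in (8) and find in the same way
$$
\mathcal R_N=N(N-1)\int_{[0,1]^n}\prod_j\big(y_j(1-y_j)\big)^{\alpha-1}\prod_{i<j}|y_i-y_j|^{2\tau}\,d\mathbf y .
$$
Selberg's formula [16] is valid under the first two conditions in (26). It evaluates this integral as
$$
\prod_{j=0}^{n-1}\frac{\Gamma(\alpha+j\tau)^2\,\Gamma(1+(j+1)\tau)}{\Gamma(2\alpha+(n+j-1)\tau)\,\Gamma(1+\tau)}=\frac{1}{\Gamma(1-1/N)^{N}}\prod_{j=1}^{N-1}\Gamma(j/N)^2 .
$$
By Gauss's multiplication formula the last product is $(2\pi)^{N-1}/N$. This gives (6) for $d=1$. $\Box$

It remains to verify (7). Let $f$ be continuous and compactly supported in $\{Q>0\}$, with $0\le f\le Q/2$. Then $Q-f$ satisfies (2) and (W), with the same well and the same $v_1$. By Theorem 2 (iii),
$$
\mathbf E_N\,e^{\Xi_N(f)}=Z_N[Q-f]\,/\,Z_N[Q]
$$
is bounded in $N$. The number of particles in a compact subset of $\{Q>0\}$ thus has bounded moments of all orders. The factorial moment measures of $\Xi_N$ therefore converge to those of the limit in Theorem 2 (ii). These are $\mathbf E[T^n]\,\mu_1^{\otimes n}$, which is (7).
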